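# Tight Regret for Confidence-Guided Tree Search on Additive Fitness Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu et al. (2024) guide a mutation tree with a bandit score. For concave posterior samples they state a regret bound in which the search depth $N$ only adds a lower-order term. Their experiments also use an upper confidence bound (UCB), which that theorem does not cover. We show that a bound of the same form is false for UCB and determine what replaces it.

We consider additive Gaussian fitness with a $d$-dimensional embedding, over $T$ rounds, where $T$ exceeds a fixed polynomial in $N$ and $d$. With the best constant multiplier chosen independently of the prior, greedy tree search on UCB has worst-case Bayesian regret $\tilde\Theta((\sqrt{Nd}+Nd^{1/4})\sqrt T)$. Among all scores that increase with the posterior mean and variance, the best rate is $\tilde\Theta((\sqrt{Nd}+N)\sqrt T)$. It is attained, with one local step per round, by adding a constant under the square root of the UCB bonus. Up to logarithms, locality is therefore free up to depth $\sqrt d$ for UCB and up to depth $d$ for the modified score, and no score in this class goes deeper.

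## 1 Introduction

Model-guided protein engineering usually improves a sequence a few mutations at a time. Classical bandit guarantees assume instead that the score is maximized over the whole design space.

Qiu et al. [1] address this mismatch. They require only that each measured sequence score as well as everything near the previous one. For rarely redrawn, concave posterior samples, they state the Bayesian regret bound
$$O\Big(\beta_T\sqrt{\lambda T\gamma_T}+B\gamma_T\big(1+4L_\phi^2N^2/r^2\big)\Big).\tag{1}$$
Here $\gamma_T$ is the information gain and $L_\phi N/r$ is the radius of the search region measured in local steps. The leading term is that of global search.

**Local search on an optimistic score.** The method of [1] has a Thompson sampling version and a UCB version, and the latter ranks first on two of their three main benchmarks. A UCB score is convex in the embedding, so their theorem does not apply to it. Indeed, the bonus can create local maxima where the fitness has none. We ask how far (1) can be extended to such scores.

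**Our approach.** We study additive landscapes. On these, every local maximum of the fitness, the posterior mean or a posterior sample is global, so any penalty for locality comes from the bonus. We construct two obstructions.

1. A large multiplier can hold the search at a sequence whose neighbors are more certain than it is, even though distant sequences are very uncertain.
2. A small multiplier can miss a useful mutation, because uncertainty elsewhere in the sequence flattens the square root in the bonus.

An upper bound then shows that the trade-off between them is exact.

**Results.** For additive Gaussian fitness and $T$ above a fixed polynomial in $N$ and $d$, we obtain the following worst-case rates, up to logarithms. A *marginal* score is an increasing function of a sequence's posterior mean and standard deviation. The first row is the classical benchmark.

| Rule | Bayesian regret | At $d=N$ |
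|---|---|---|
| Best unrestricted algorithm | $\sqrt{\min(N,d)\,dT}$ | $N\sqrt T$ |
| Greedy tree search, best marginal score | $(\sqrt{Nd}+N)\sqrt T$ | $N\sqrt T$ |
| Greedy tree search, UCB with the best constant, prior-independent multiplier | $(\sqrt{Nd}+Nd^{1/4})\sqrt T$ | $N^{5/4}\sqrt T$ |

## 2 Related Work

**Bandits with local moves.** The analyses of evolutionary search in [1, 2] concern posterior sampling. Hosseini et al. [3] prove an additive travel cost for linear bandits with constrained transitions, whereas our penalty multiplies $\sqrt T$. Choi et al. [4] observe that UCB restricted to reachable points can remain at a local peak, and therefore select targets globally.

**Inexact maximization of the score.** The standard UCB analyses [5, 6] use a global maximizer. Kim and Choi [7] compare local and global maximizers within a round. Kim, Liu and Chen [8] bound regret through the accumulated shortfall from the global maximum, which we do not assume to be small.

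The closest positive result is by Perrault, Perchet and Valko [9], who show that local search preserves the regret of optimistic algorithms for matroid semi-bandits. We share their use of exchange moves. Their bonus is submodular, with each component observed separately. Here only the total fitness is observed, posterior correlations take both signs, and submodularity fails.

**Bandit learning.** Bonuses proportional to the variance appear in reward-biased estimation [10] and K-learning [11], and our modified bonus behaves like these at small variance. Linear regret for GP-UCB with a fixed multiplier is known [12]. Theorem 3.6(c) is a version of that fact, and Theorem 3.5(b) uses standard lower-bound techniques [13]. We include both for completeness.

## 3 Method

### 3.1 Problem Formulation

Sequences have length $L$ over the alphabet $\{0,\dots,q-1\}$, with $q\ge3$. The wild type is $x^{wt}=0^L$, and $|x|$ counts mutated sites. The search region is $\bar{\mathcal X}=\{x:|x|\le N\}$. A map $g$ is *additive* if $g(x)=g_0+\sum_i g_i(x_i)$. For example, every linear image of the one-hot encoding is additive.

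**Assumption 3.1.** The fitness is $f(x)=m(x)+\langle\theta,\phi(x)\rangle$ with $\theta\sim\mathcal N(0,I_d)$. The maps $m$ and $\phi$ are known and additive, with $|m|\le1$ and $\|\phi\|\le1$ on $\bar{\mathcal X}$. Measuring $x_t$ in round $t$ returns $f(x_t)$ plus independent $\mathcal N(0,1)$ noise.

We call $(m,\phi)$ an *instance* and write
$$\operatorname{BayesRGT}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{\bar{\mathcal X}}f-f(x_t)\Big).$$
Before round $t$, the posterior covariance of $\theta$ is $\Sigma_t=(I+\sum_{s<t}\phi(x_s)\phi(x_s)^\top)^{-1}$. The posterior of $f$ has mean $m_t$, covariance $k_t(x,z)=\phi(x)^\top\Sigma_t\phi(z)$ and variance $\sigma_t^2(x)=k_t(x,x)$. The information gain $\gamma_T$ is the largest possible value of $\frac12\log\det\Sigma_{T+1}^{-1}$. With $\ell=\log(1+T)$, we have $\gamma_T\le d\ell$.

Throughout, $N,d,T\ge2$. The letters $c$ and $C$ denote positive absolute constants, and a tilde hides powers of $\log(qLT)$.

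### 3.2 Meta Algorithm

The neighborhood $\Gamma(x)$ consists of the sequences in $\bar{\mathcal X}$ obtained from $x$ by rewriting at most one site and reverting at most one other site to wild type. It contains $x$ and has at most $b=qL(N+1)$ elements. Each round uses a score $F_t$. The local-improvement condition of [1], written for this neighborhood, is as follows.

**Condition 3.2.** With $x_0=x^{wt}$, every round satisfies $F_t(x_t)\ge\max_{y\in\Gamma(x_{t-1})}F_t(y)$.

Our upper bounds need nothing more from the search. Our lower bounds allow unlimited memory and unlimited climbing.

**Definition 3.3.** A *greedy tree search* keeps a set of nodes, initially $\{x^{wt}\}$. Expanding a node $x$ in round $t$ adds a maximizer of $F_t$ over $\Gamma(x)$ to the set. In each round the search performs any number of expansions at any of its nodes. It then measures a node satisfying Condition 3.2.

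**Definition 3.4.** A score is *marginal* if $F_t(x)=a_t(m_t(x),\sigma_t(x))$, where $a_t$ strictly increases whenever both arguments strictly increase. The function $a_t$ may be random and may depend on the instance and the history.

This class includes expected improvement and UCB with any schedule of nonnegative multipliers. It also includes
$$F_t(x)=m_t(x)+\alpha\sqrt{\sigma_t^2(x)+\nu},\qquad \alpha,\nu\ge0.\tag{2}$$
We write UCB($\alpha$) for the case $\nu=0$.

### 3.3 Regret Theory under GP Fitness

All statements are under Assumption 3.1. The hard instances may depend on $N$, $d$ and $T$.

**Theorem 3.5.** Let $L\ge N+d$.

(a) There is an instance with a two-dimensional embedding on which every greedy tree search with every marginal score has $\operatorname{BayesRGT}(T)\ge c\min\{T,N\sqrt T\}$.

(b) If $T\ge N^2d$, there is an instance on which every algorithm has $\operatorname{BayesRGT}(T)\ge c\sqrt{\min(N,d)\,dT}/\log d$.

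**Theorem 3.6.** Let $L\ge N+d$ and $\alpha\ge0$, and put $\alpha_0=150\sqrt{\log(200d)}$. For each quantity below there is an instance, depending on $\alpha$, on which every greedy tree search with UCB($\alpha$) has at least that Bayesian regret:

(a) $c\min\{T,\alpha N\sqrt T\}$, with a centered prior and a one-dimensional embedding;

(b) $cN\sqrt{dT}/\alpha$, provided $\alpha\ge\alpha_0$ and $T\ge\alpha^2N^2d$;

(c) $ce^{-\alpha^2}T$;

(d) $cN\sqrt{dT}/((1+\alpha)\log d)$, with independent effects at distinct sites, provided $d\ge128N$, $T\ge N^2d$, and each $x_t$ maximizes $F_t$ over $\Gamma(x_t)$.

For the upper bound, put $\beta=\sqrt{2\log(2bT^2)}$ and $B=(\mathbb E(\max f-\min f)^2)^{1/2}$. Since $|\bar{\mathcal X}|\le(qL)^N$, we have $B=O(\min\{\sqrt d,\beta\sqrt N\})$.

**Theorem 3.7.** Every algorithm satisfying Condition 3.2 for the score (2) with $\alpha\ge\beta$ has
$$
\begin{aligned}
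\operatorname{BayesRGT}(T)\le{}&6\alpha\sqrt{T\gamma_T}+\frac{4N\beta^2}{\alpha}\big(2\sqrt{T\gamma_T}+T\sqrt\nu\big)+16\alpha N\min\Big\{\sqrt{2T\ell},\frac{2\ell}{\sqrt\nu}\Big\}\\
&+(N+1)B+N\alpha(1+2\gamma_T).
\end{aligned}\tag{3}
$$
In particular, let $\gamma\ge\max\{\gamma_T,\ell\}$.

(i) The choice $\nu=0$, $\alpha=\beta\min\{\sqrt N,(\gamma/\ell)^{1/4}\}$ gives $\tilde O\big(\sqrt{N\gamma T}+N\gamma^{1/4}\sqrt T+N^{3/2}\gamma\big)$.

(ii) The choice $\nu=\gamma/T$, $\alpha=\beta\min\{N,\gamma/\ell\}^{1/2}$ gives $\tilde O\big(\sqrt{N\gamma T}+N\sqrt T+N^{3/2}\gamma\big)$.

**Corollary 3.8.** Let $L\ge N+d$. Up to logarithms, the first two rows of the table in Section 1 are the exact worst-case rates for $T\ge N^2d$. The third row is exact for $T\ge N^2d^C$.

The exponent $C$ that we obtain is large, and it is needed only to rule out multipliers below $\alpha_0$. For $\alpha\ge\alpha_0$, the lower bound holds from $T\ge N^2d^{3/2}$. If $d\ge128N$ and the search climbs to a local maximum, it holds for all $\alpha$ from $T\ge N^2d$. Proofs are in Appendices A–C.

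**Rate of regret.** The instance of Theorem 3.6(a) has a centered prior and a linear kernel. On it, Condition 3.2 implies the condition of [1] with $r=L_\phi$. A UCB version of (1) would thus give $\tilde O(\sqrt T+N^2)$ for polylogarithmic $\alpha\ge1$. At $T=N^4$ this is $\tilde O(N^2)$, while the true regret is $\Omega(N^3)$.

More generally, for fixed $d$, the best marginal score needs $\tilde\Theta(N^2/\varepsilon^2)$ rounds to guarantee average regret $\varepsilon$. The quadratic dependence on depth emphasized in [1] is therefore exact for this class, but it multiplies the statistical cost.

**Comparison with classical results.** A direct optimism argument, inequality (7) below, gives $\tilde O(N\sqrt{dT})$. Theorem 3.7(ii) improves this by a factor $\sqrt{\min(N,d)}$. The additional ingredient concerns the optimum $z$. The bonus can strongly repel the search from $z$ only when the current sequence is correlated with $z$, and in that case measuring it reduces the variance at $z$. This variance can halve only $O(\log T)$ times, whatever the dimension.

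**Random mutations.** Scanning the whole neighborhood is unnecessary for the $\sqrt T$ terms. Suppose each round draws one uniform element of $\Gamma(x_{t-1})$ and keeps it if it scores higher than $x_{t-1}$. Then (3) still holds with its second line multiplied by $b$ (Appendix B.5).

## 4 Limitations

The upper bounds require additivity. The lower bounds on tree search do not cover random restarts or population methods that retain inferior offspring, including the heuristic implemented in [1]. Several of the hard instances have nonzero prior mean. The factor $d^{1/4}$ is proved for a constant multiplier fixed before the instance. For adaptive or prior-dependent multipliers we prove only Theorem 3.5.

## 5 Conclusion

On additive Gaussian landscapes, the bound of [1] cannot be extended to UCB, nor to any other marginal score. Up to logarithms and for long enough horizons, tuned UCB matches unrestricted search exactly when $N\lesssim\sqrt d$. Adding a constant to the variance extends this range to $N\lesssim d$, which is the limit for marginal scores.

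## A Proofs of Theorems 3.5 and 3.6

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. If $\eta\sim\mathcal N(0,\tau^2)$ has posterior means $\hat\eta_t$, then
$$\Pr\Big(\sup_t\hat\eta_t\ge a\Big)\le e^{-a^2/(2\tau^2)}\qquad(a>0).\tag{4}$$
This follows from Doob's inequality for $e^{\lambda\hat\eta_t}$, whose mean is at most $e^{\lambda^2\tau^2/2}$ by Jensen's inequality.

### A.1 Traps at the Wild Type

As long as the wild type scores strictly above all single mutants, a greedy tree never grows.

Let $Z_n$ be the sum of the first $n$ noise variables, and let $W=\{\min_{n\le T}Z_n>-\sqrt T/2\}$. This event is independent of $f$, and Lévy's inequality gives $\Pr(W)\ge1-2\bar\Phi(1/2)>0.38$. If $U=f(x^{wt})\sim\mathcal N(\mu,\tau^2)$, then after $n$ measurements of the wild type its posterior is
$$\mathcal N\Big(\frac{\mu\tau^{-2}+nU+Z_n}{\tau^{-2}+n},\ \frac1{\tau^{-2}+n}\Big).\tag{5}$$

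*Proof of Theorem 3.5(a).* Put $\tau=\min\{T^{-1/2},1/(2N)\}$ and
$$f(x)=(1-|x|)U+|x|V,$$
where $U\sim\mathcal N(\tau,\tau^2)$ and $V\sim\mathcal N(0,\tau^2/4)$ are independent. Assumption 3.1 holds.

While only the wild type has been measured, every single mutant has posterior mean $0$ and variance $\tau^2/4$. Consider the event $W\cap\{0\le U\le\tau,\ V\ge2\tau\}$, which has probability at least $c$. On it, (5) has positive mean and variance at least $\tau^2/2$ for all $n\le T$, because $\tau^{-1}\ge\sqrt T$.

Every marginal score therefore strictly prefers the wild type in every round. Each round costs $N(V-U)\ge N\tau$. ∎

*Proof of Theorem 3.6(a).* We may assume $\alpha>0$. Put $\tau=\min\{\alpha/\sqrt T,1/N\}$ and $f(x)=(1-|x|)U$ with $U\sim\mathcal N(0,\tau^2)$.

Single mutants score $0$. By (5), the score of the wild type has the sign of
$$nU+Z_n+\alpha\sqrt{\tau^{-2}+n}\ \ge\ \Big(nU+\frac{\alpha\sqrt n}2\Big)+\Big(Z_n+\frac{\sqrt T}2\Big).$$
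On $W\cap\{-\tau/2\le U\le-\tau/4\}$ this is positive for all $n\le T$. That event has probability at least $c$, and on it each round costs $N|U|\ge N\tau/4$. ∎

*Proof of Theorem 3.6(c).* Put $s=1/(N(\alpha+1))$ and $f(x)=|x|\zeta$ with $\zeta\sim\mathcal N(-(\alpha+1)s,s^2)$. The wild type scores $0$ and reveals nothing, while single mutants score $-s$. The regret is therefore
$$TN\,\mathbb E\zeta_+\ge T\,\bar\Phi(\alpha+2)/(\alpha+1)\ge ce^{-\alpha^2}T.\qquad∎$$

### A.2 Decoy Mutations: Proof of Theorem 3.6(b)

**The instance.** Put
$$n=d-1,\qquad\tau^2=\frac n{50T},\qquad M=0.7\alpha\tau,\qquad s=\frac\tau\alpha.$$
Take independent variables $\eta_1,\dots,\eta_n\sim\mathcal N(0,\tau^2)$ and $\zeta\sim\mathcal N(-s,s^2)$. The wild type has fitness $0$, and there are three kinds of site.

- At each of $N-1$ *core* sites, letter $1$ adds $M$. Every other mutant letter is *risky* and adds $M+\zeta$.
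- At *decoy* site $j\le n$, every mutation adds $\eta_j$.
- At every remaining site, called *spare*, every mutation adds $-M$.

The bound on $T$ gives $N\alpha\tau\le1$, so Assumption 3.1 holds. It also gives $N\tau^2\le0.02$.

Let $\hat\eta_{t,j}$ and $\sigma_{t,j}$ be the posterior mean and standard deviation of $\eta_j$. Let $H$ be the event that $|\hat\eta_{t,j}|\le0.01\alpha\tau$ for all $t$ and $j$. By (4),
$$\Pr(H^c)\le2ne^{-\alpha^2/20000}\le0.01.$$

Let $\mathcal S$ consist of the sequences with exactly one decoy mutation, letter $1$ at some number $k(x)\ge0$ of core sites, and no other mutation. We prove by induction on the round that, on $H$:

- all nodes lie in $\mathcal S\cup\{x^{wt}\}$;
- all measured sequences lie in $\mathcal S$;
- $\sigma_{t,j}\ge0.9\tau$ for all $j$.

Assume this at the start of round $t$. Then $\zeta$ still has its prior law, and $\zeta,\eta_1,\dots,\eta_n$ are independent under the posterior. A sequence $x\in\mathcal S$ with decoy $j$ scores $Mk(x)+I_j$, where
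$$I_j=\hat\eta_{t,j}+\alpha\sigma_{t,j}\ge0.89\alpha\tau.$$

**Expansions stay in $\mathcal S$.** Among neighbors of the wild type, decoy mutants score at least $0.89\alpha\tau$. All others score at most $M+\alpha s<0.75\alpha\tau$.

Now let $x\in\mathcal S$ and $y\in\Gamma(x)\setminus\mathcal S$. The sequence $y$ has at most one mutation absent from $x$. In each case below, some element of $\Gamma(x)$ scores strictly higher than $y$. Cases 2–4 assume that $y$ has no spare mutation.

1. If $y$ has a spare mutation, removing it raises the score.
2. If $y$ has no decoy, then $F_t(y)\le M(k(x)+1)+\alpha s<F_t(x)$.
3. If $y$ has one decoy, it has one risky letter. Replacing that letter by $1$ raises the score by at least $s-\alpha s^2/(1.8\tau)>0$.
4. If $y$ has two decoys, the new one adds at most $0.01\alpha\tau+\alpha\tau^2/(1.8\tau)<M$ to the score. If a core mutation was reverted, then $F_t(y)<F_t(x)$. Otherwise $|x|<N$, so a core site is free, and putting letter $1$ there in $x$ beats $y$.

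Cases 3 and 4 use $\sqrt{a^2+v^2}-a\le v^2/(2a)$.

**Variances stay large.** Put $k(x_0)=0$, and let $j_t$ be the decoy of $x_t$. Any decoy can be installed in one move, so Condition 3.2 gives
$$F_t(x_t)\ge Mk(x_{t-1})+\max_jI_j>0.$$
Hence $x_t\in\mathcal S$ and $k(x_t)\ge k(x_{t-1})$. If equality holds, $j_t$ maximizes $I_j$. So $j_t$ is a maximizer in all but at most $N-1$ rounds.

A decoy measured $i$ times has posterior variance $\tau^2/(1+i\tau^2)$. Some decoy has $i\le T/n$, hence standard deviation at least $0.99\tau$ and index at least $0.98\alpha\tau$. A maximizer therefore has standard deviation at least $0.97\tau$, which forces $i\tau^2\le0.063$.

After round $t$, every decoy thus satisfies $i\tau^2\le0.063+N\tau^2\le0.083$. This gives $\sigma_{t+1,j}\ge0.9\tau$ and completes the induction.

**Regret.** The event $H\cap\{\zeta\ge s\}$ has probability at least $\bar\Phi(2)-0.01>0.01$. On it, putting a risky letter at every core site of $x_t$ gains at least $(N-1)s$. Hence
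$$\operatorname{BayesRGT}(T)\ge0.01\,T(N-1)s\ge cN\sqrt{dT}/\alpha.\qquad∎$$

### A.3 Independent Effects

Let $d\ge128N$, $T\ge N^2d$ and $1\le K\le N$. Define $h$ by $\bar\Phi(h)=N/(8d)$, so that $3.09\le h\le\sqrt{2\log(8d)}$. For a small absolute constant $c_0$, put
$$\tau^2=\frac{c_0d}{KT\log d},\qquad f(x)=\tau\sum_{j\le d}(\theta_j-h)\,\mathbf 1\{\text{site $j$ of $x$ is mutated}\}.$$
Assumption 3.1 holds because $Nh\tau\le1$. Call site $j\le d$ *dormant* in round $t$ if the posterior mean of its effect was at most $-\tau$ at the start of each of rounds $1,\dots,t$.

**Lemma A.1.** If every $x_t$ mutates at most $K$ dormant sites, then $\operatorname{BayesRGT}(T)\ge cN\sqrt{dT/K}/\log d$.

*Proof.* Let $n_j$ count the rounds in which $j$ is dormant and mutated, so that $\sum_jn_j\le KT$. Let $A_j$ be the event that $j$ is dormant in round $T$, that $n_j\le T/2$, and that fewer than $N$ indices $i\ne j$ have $\theta_i>h$. By (4) and two applications of Markov's inequality,
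$$\frac1d\sum_j\Pr(A_j)\ge1-e^{-(h-1)^2/2}-\frac{2K}d-\frac18\ge\frac58.$$

Consider the record consisting of $\theta$, the algorithm's internal randomness, and the measurements from the rounds in which $j$ is dormant. These rounds form an initial segment that ends at a stopping time, and the record determines $A_j$. Let $P_j$ be the law of the record.

For $y\in[h,h+1]$, let $P_{j,y}$ be its law when the measurements are generated with $y$ in place of $\theta_j$. The event $A_j$ depends on $\theta_j$ only through the measurements, so $P_{j,y}(A_j)=\Pr(A_j\mid\theta_j=y)$. The chain rule gives
$$\frac1d\sum_j\mathrm{KL}(P_j\|P_{j,y})=\frac{\tau^2}{2d}\,\mathbb E\sum_jn_j(\theta_j-y)^2\le\frac{\tau^2KT}{2d}\,\mathbb E\max_j(\theta_j-y)^2\le Cc_0.$$
Choose $c_0$ so that this is at most $1/32$. Pinsker's and Jensen's inequalities then give $\frac1d\sum_j\Pr(A_j\mid\theta_j=y)\ge\frac12$.

If any $A_j$ occurs, at most $N$ sites have positive effect, so the optimum mutates all of them. On $A_j$, site $j$ is left unmutated in at least $T/2$ rounds. Therefore
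$$\operatorname{BayesRGT}(T)\ge\frac{\tau T}2\sum_j\mathbb E\big[\mathbf 1_{A_j}(\theta_j-h)_+\big]\ge\frac{\tau Td}4\int_h^{h+1/h}(y-h)\varphi(y)\,dy\ge\frac{c\,\tau Td\,\varphi(h)}{h^2}.$$
Since $\varphi(h)\ge h\bar\Phi(h)$, this is at least $c\tau TN/h$, which proves the lemma. ∎

*Proof of Theorem 3.6(d).* Let $S$ be the set of dormant sites mutated in $x_t$. Put $\psi=\Sigma_t^{1/2}\phi(x_t)$, and let $v_j$ be the $j$th column of $\tau\Sigma_t^{1/2}$. Choose a unit vector $u$ with $\langle u,\psi\rangle=\|\psi\|$.

Reverting $j\in S$ raises the posterior mean by at least $\tau$ and does not raise the score. Hence
$$\tau\le\alpha\big(\|\psi\|-\|\psi-v_j\|\big)\le\alpha\langle u,v_j\rangle.$$
Summing over $S$ and using $\Sigma_t\preceq I$ gives $\tau|S|\le\alpha\tau\sqrt{|S|}$, so $|S|\le\alpha^2$. Apply Lemma A.1 with $K=\min\{N,\max\{1,\alpha^2\}\}$. ∎

*Proof of Theorem 3.5(b).* If $d\ge128N$, apply Lemma A.1 with $K=N$.

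Otherwise let $n=\min(N,d)\ge d/128$. Give mutations at site $j\le n$ the effect $\tau\theta_j$, where $\tau^2=1/(3T)$, and give all other mutations effect $0$. The posterior variance of $\theta_j$ is at least $1/(\Sigma_t^{-1})_{jj}\ge3/4$. Its posterior mean is therefore centered with second moment at most $1/4$, so its positive part has expectation at most $1/4$. Each round costs at least $n\tau(1/\sqrt{2\pi}-1/4)$ in expectation. ∎

## B Proof of Theorem 3.7

### B.1 Tree Search and Exchanges

**Lemma B.1.** For all $x,z\in\bar{\mathcal X}$ there are $y_1,\dots,y_N\in\Gamma(x)$ such that every additive $g$ satisfies
$$g(z)-g(x)=\sum_{i=1}^N\big(g(y_i)-g(x)\big).$$

*Proof.* Pair as many as possible of the sites mutated only in $x$ with sites mutated only in $z$. Each pair forms a group. Every other site mutated in $x$ or $z$ forms a group by itself. There are $\max\{|x|,|z|\}\le N$ groups.

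Let $y_i$ agree with $z$ on group $i$ and with $x$ elsewhere. The mutation count increases only for an unpaired site mutated only in $z$, and such a site exists only if $|x|<|z|\le N$. Thus $y_i\in\Gamma(x)$. Pad the list with copies of $x$. The identity follows because the groups are disjoint and cover all sites where $x$ and $z$ differ. ∎

### B.2 Regret Decomposition

Let $z$ maximize $f$, and define
$$\Delta_t=f(z)-f(x_t),\qquad G_t=\max_{\Gamma(x_t)}F_{t+1}-F_{t+1}(x_t),$$
$$w_t=\sqrt{\sigma_{t+1}^2(x_t)+\nu},\qquad e_t=\frac{|k_{t+1}(x_t,z)|}{\sigma_{t+1}(z)}.$$
We read $0/0$ as $0$. Note that $G_t\ge0$, and that $e_t\le\sigma_{t+1}(x_t)\le w_t$ by Cauchy–Schwarz.

**Lemma B.2.** For each $t$, with probability at least $1-T^{-2}$,
$$\Delta_t\le NG_t+3\alpha\sigma_{t+1}(x_t)+\frac{4N\beta^2}\alpha w_t+16\alpha N\frac{e_t^2}{w_t}.\tag{6}$$

*Proof.* Condition on the first $t$ rounds and drop the index $t$. Write $x=x_t$, $\sigma=\sigma_{t+1}(x)$ and $s=\sigma_{t+1}(z)$. Define the additive map
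$$\psi(y)=\big(\Sigma_{t+1}^{1/2}\phi(y),\sqrt\nu\big)\in\mathbb R^{d+1}.$$
Then $F_{t+1}=m_{t+1}+\alpha\|\psi\|$ and $f=m_{t+1}+\langle\xi,\psi\rangle$, where $\xi$ is a standard Gaussian vector in $\mathbb R^d$ followed by a zero. Let $P$ be the orthogonal projection onto $\psi(x)^\perp$.

With probability at least $1-2be^{-\beta^2/2}=1-T^{-2}$, we have $|\langle\xi,v\rangle|\le\beta\|v\|$ for all vectors $v=\psi(y)$ and $v=P\psi(y)$ with $y\in\Gamma(x)$. This event does not refer to $z$. Assume it holds, and take $y_1,\dots,y_N$ from Lemma B.1.

*A crude bound.* We have $f(y_i)\le F_{t+1}(y_i)\le F_{t+1}(x)+G\le f(x)+2\alpha w+G$. Summing over $i$,
$$\Delta\le NG+2\alpha Nw.\tag{7}$$
This settles the case $w=0$.

For $w>0$, put $\kappa=\beta/\alpha+2e/w$. Since $\kappa^2\le2\beta^2/\alpha^2+8e^2/w^2$, it suffices to prove
$$\Delta\le NG+3\alpha\sigma+2\alpha N\kappa^2w.\tag{8}$$
If $\kappa>1$, this follows from (7). Assume now that $\kappa\le1$.

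*Using the curvature of the bonus.* Let $u=\psi(x)/w$, $a_i=\langle u,\psi(y_i)-\psi(x)\rangle$ and $p_i=\|P\psi(y_i)\|$. By Cauchy–Schwarz,
$$\|\psi(y_i)\|\ge\sqrt{1-\kappa^2}\,(w+a_i)+\kappa p_i\ge w-\kappa^2w+\sqrt{1-\kappa^2}\,a_i+\kappa p_i.$$
Also $\psi(y_i)-\psi(x)=a_iu+P\psi(y_i)$ and $F_{t+1}(y_i)-F_{t+1}(x)\le G$. Together these give
$$f(y_i)-f(x)\le G+\alpha\kappa^2w+\big(\langle\xi,u\rangle-\alpha\sqrt{1-\kappa^2}\big)a_i-(\alpha\kappa-\beta)p_i.$$
The coefficient of $a_i$ does not depend on $i$. With $A=\sum_ia_i$ and $Q=\sum_ip_i$, summing yields
$$\Delta\le NG+\alpha N\kappa^2w+(\alpha+\beta)|A|-(\alpha\kappa-\beta)Q.$$

Lemma B.1 applied to $\psi$ gives $A=(k_{t+1}(x,z)-\sigma^2)/w$, and hence $|A|\le se/w+\sigma$. It also gives
$$Q\ge\|P(\psi(z)-\psi(x))\|\ge\|\psi(z)-\psi(x)\|-|A|\ge s-\sigma-|A|.$$
Since $0\le\alpha\kappa-\beta\le\alpha-\beta$, we conclude that
$$
\begin{aligned}
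\Delta&\le NG+\alpha N\kappa^2w+2\alpha|A|+\alpha\sigma-(\alpha\kappa-\beta)s\\
&\le NG+\alpha N\kappa^2w+3\alpha\sigma+\Big(\frac{2\alpha e}w-\alpha\kappa+\beta\Big)s.
\end{aligned}
$$
The last bracket vanishes by the choice of $\kappa$, which proves (8). ∎

### B.3 Regression Error

**Lemma B.3.** On every trajectory, $\sum_{t\le T}\sigma_t^2(x_t)\le4\gamma_T$ and $\sum_{t\le T}e_t^2\le2\ell$.

*Proof.* We use $v\le2\log(1+v)$ for $v\in[0,1]$. The first bound is the usual one [5], and follows from $\prod_t(1+\sigma_t^2(x_t))=\det\Sigma_{T+1}^{-1}$.

For the second, we may assume $\phi(z)\ne0$. The rank-one update of $\Sigma_t$ gives
$$k_{t+1}(x_t,z)=\frac{k_t(x_t,z)}{1+\sigma_t^2(x_t)},\qquad\sigma_t^2(z)-\sigma_{t+1}^2(z)=\frac{k_t(x_t,z)^2}{1+\sigma_t^2(x_t)}\ge k_{t+1}(x_t,z)^2.$$
Thus $1+e_t^2\le\sigma_t^2(z)/\sigma_{t+1}^2(z)$. The product of these ratios is at most $1+T$, because $\Sigma_{T+1}\succeq I/(1+T)$. The argument holds for all $z$ simultaneously, so the randomness of the maximizer plays no role. ∎

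### B.4 Optimization Error

**Lemma B.4.** $\mathbb E\sum_{t\le T}G_t\le B+\alpha(1+2\gamma_T)$.

*Proof.* Let $x_{T+1}$ maximize $F_{T+1}$ over $\Gamma(x_T)$. Condition 3.2 gives $G_t\le F_{t+1}(x_{t+1})-F_{t+1}(x_t)$, so
$$\sum_{t\le T}G_t\le F_{T+1}(x_{T+1})-F_1(x_1)+\sum_{t\le T}\big(F_t(x_t)-F_{t+1}(x_t)\big).$$
We have $\mathbb E\,m_t(x_t)=\mathbb E\,m_{t+1}(x_t)=\mathbb Ef(x_t)$. The posterior means therefore contribute $\mathbb E[f(x_{T+1})-f(x_1)]\le B$.

The bonus is $\alpha$-Lipschitz in the standard deviation, so the two boundary bonuses contribute at most $\alpha$. With $\sigma=\sigma_t(x_t)$, the bonus in the $t$th summand drops by at most
$$\alpha\big(\sigma-\sigma/\sqrt{1+\sigma^2}\big)\le\alpha\sigma^2/2.$$
Lemma B.3 completes the proof. ∎

### B.5 Final Regret Bound

By Cauchy–Schwarz, the event on which (6) fails contributes at most $B/T$ to $\mathbb E\Delta_t$. The right side of (6) is nonnegative, and Lemma B.3 gives
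$$\sum_t\sigma_{t+1}(x_t)\le2\sqrt{T\gamma_T},\qquad\sum_tw_t\le2\sqrt{T\gamma_T}+T\sqrt\nu,\qquad\sum_t\frac{e_t^2}{w_t}\le\min\Big\{\sqrt{2T\ell},\frac{2\ell}{\sqrt\nu}\Big\}.$$
The last bound uses $w_t\ge\max\{e_t,\sqrt\nu\}$. Summing (6) and applying Lemma B.4 proves (3). Parts (i) and (ii) follow by substitution. ∎

Condition 3.2 was used only in Lemma B.4. With one random neighbor per round, including round $T+1$, we have instead $\mathbb EG_t\le b\,\mathbb E[F_{t+1}(x_{t+1})-F_{t+1}(x_t)]$. The same telescoping proves the claim about random mutations in Section 3.3.

## C Proof of Corollary 3.8

**First row.** The lower bound is Theorem 3.5(b). For the upper bound, a union bound over $\bar{\mathcal X}$ or a $\chi^2_d$ tail bound gives a multiplier $\alpha=\tilde O(\sqrt{\min(N,d)})$ with the following property. In each round, $|f-m_t|\le\alpha\sigma_t$ holds on all of $\bar{\mathcal X}$ with probability at least $1-T^{-2}$. As in [5], globally maximized UCB($\alpha$) then has regret at most $2\alpha\,\mathbb E\sum_t\sigma_t(x_t)+B\le4\alpha\sqrt{T\gamma_T}+B$.

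**Second row.** The lower bound combines the two parts of Theorem 3.5. The upper bound is Theorem 3.7(ii) with $\gamma=d\ell$, since $N^{3/2}d\le\sqrt{NdT}$ when $T\ge N^2d$.

**Third row.** The upper bound is Theorem 3.7(i). Given the second row, it remains to prove a lower bound of $cNd^{1/4}\sqrt T$ for every $\alpha$.

- If $\alpha\ge d^{1/4}$, use Theorem 3.6(a), with $T\ge N^2\sqrt d$.
- If $\alpha_0\le\alpha\le d^{1/4}$, use Theorem 3.6(b), with $T\ge N^2d^{3/2}$.
- If $\alpha<\alpha_0$, then $e^{-\alpha^2}\ge d^{-C'}$ for an absolute constant $C'$. Use Theorem 3.6(c), with $T\ge N^2d^{2C'+1/2}$.

When $d\ge128N$ and the search measures local maxima, Theorem 3.6(d) replaces the last two cases for $T\ge N^2d$, at the cost of a factor $\log d$. ∎
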